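# #(Strings | Expression): How often must a grammar repeat an algebraic expression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grammars for symbolic regression typically derive an expression through infinitely many strings, so its probability is an infinite sum. We ask how much of this repetition a better grammar can avoid. We study weighted expressions, which use the four arithmetic operators, nested to any depth, and have a free constant in every summand. No term grammar derives each of them at least once and a bounded number of times. If the variables range over all real numbers, a grammar of weighted terms must even repeat some expression infinitely often. But if the variables are nonzero, or if common factors may be cancelled, we construct a grammar that derives every weighted expression, each only finitely often. For this grammar, the probability of an expression is a computable polynomial in the rule probabilities.

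## 1. Introduction

A context-free grammar describes an infinite set of strings with finitely many rules, and a probabilistic one also says how likely each string is. In symbolic regression, the strings are candidate formulas [2]. They contain a symbol $c$, every occurrence of which is a separate constant to be fitted to data.

Different strings often describe the same candidate. Primožič, Todorovski and Petković [1] therefore identify strings that yield the same set of functions, call the resulting classes *expressions*, and study the probability $P([w])$ of deriving the class of $w$. They show that no algorithm computes it for all grammars, and they evaluate it for particular linear, polynomial and rational grammars. They leave open the case of a grammar with all four operators. They also note that linear expressions have a grammar with one string per class, for which nothing needs to be summed.

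That note suggests our question: *if we may choose the grammar, how many strings must it spend on one expression?* In practice, repetitions are removed outside the grammar. Kronberger et al. [3] and Kammerer et al. [4] argue informally that a context-free grammar cannot prevent reordered or redundant summands, and they filter these by hashing. Bartlett et al. [5] remove duplicates among formulas of bounded complexity. Morales and Ekárt [6] generate canonical univariate formulas under constraints that make their set finite. We know of no earlier answer for formulas with free constants and unrestricted nesting.

We answer the question for *weighted* expressions, in which every summand carries a free constant. They include the linear, polynomial and rational expressions of [1] and are closed under all four operators. There are three contributions.

1. No term grammar that derives all weighted expressions has classes of bounded size (Theorem 3.1).
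2. If the variables range over $\mathbb R^n$, every such grammar of weighted terms has an infinite class (Theorem 3.2).
3. If the variables are nonzero, one explicit grammar derives all weighted expressions, has only finite classes, and allows exact computation of $P([w])$ (Theorem 4.1). A variant works on any domain if common factors may be cancelled (Theorem 4.7).

The third contribution solves the four-operator problem of [1] for weighted expressions. It does not cover unweighted ones such as $x_1+c$. The main idea is that the summands of an irredundant sum can be matched with distinct monomials, and that a grammar can enforce such a matching by dividing by variables.

Section 2 fixes the definitions. Section 3 proves the negative results, and Section 4 constructs the grammar and the algorithm. Section 5 lists what remains open.

## 2. Term grammars and weighted expressions

We first define the grammars, then the equivalence of strings, and finally the weighted expressions. Throughout, $n\ge1$ is fixed and $\mathbf x=(x_1,\dots,x_n)$.

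**Definition 2.1.** A *term* is a fully parenthesized string built from $c,x_1,\dots,x_n$ with the binary operators $+,-,\cdot,/$. We identify a term $w$ with its syntax tree, write $|w|$ for its number of leaves, and omit parentheses in print. A *term grammar* is a context-free grammar whose right-hand sides are terms in which leaves may also be non-terminals.

Thus every non-terminal stands for a subformula, as in the linear, polynomial and rational grammars of [1]. Term grammars generate exactly the regular tree languages [7]. These languages are effectively closed under Boolean operations and have unambiguous term grammars. Each is recognized by a finite automaton that assigns a *state* to every term. The state of a term depends only on its top operator and the states of its operands, and membership depends only on the state.

A *context* $\kappa$ is a term with one leaf left blank, and $\kappa[u]$ is the result of putting $u$ there.

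**Definition 2.2** (following [1])**.** Let $D\subseteq\mathbb R^n$ be open and nonempty. Assigning a real number to each occurrence of $c$ turns a term $w$ into a partial function on $D$, defined wherever no division by zero occurs. Let $\Phi(w)$ be the set of these partial functions, and write $w\sim v$ if $\Phi(w)=\Phi(v)$. For a grammar $G$, put
$$[w]=\{v\in L(G)\mid v\sim w\},\qquad P([w])=\sum_{v\in[w]}P(v),$$
where $P(v)$ is the total probability of the parse trees of $v$.

Constants are chosen independently, so replacing a subterm by an equivalent one preserves $\sim$. We denote the nowhere defined function by $\bot$. Every other member of $\Phi(w)$ is a rational function restricted to a dense open subset of $D$. Let $\Psi(w)\subseteq\mathbb R(\mathbf x)$ be the set of these rational functions, and write $w\approx v$ if $\Psi(w)=\Psi(v)$. This coarser equivalence permits cancellation and does not depend on $D$.

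We call $D$ *zero-free* if it is semialgebraic over $\mathbb Q$ and no coordinate vanishes anywhere on it. Examples are $(0,\infty)^n$ and $(\mathbb R\setminus\{0\})^n$.

**Definition 2.3.** A term is *weighted* if it is derived by
$$E\to c\mid x_i\cdot E\mid E/x_i\mid E+E\mid E-E\mid E\cdot E\mid E/E .$$
It is *integral* if the last rule is not used. A term grammar is *weighted* if it derives only weighted terms, and *complete* if $[w]\ne\emptyset$ for every weighted $w$.

**Example 1.** The term $c+c/(x_1\cdot c+c/(c+x_2\cdot c))$ is weighted, while $x_1+c$ is not. Any term becomes weighted when each $x_i$ is replaced by $x_i\cdot c$, and this can only enlarge its set of functions.

For $m\in\mathbb Z^n$, the term $\mathbf x^m u$ is obtained from $u$ by $|m_i|$ multiplications or divisions by $x_i$, for $i=1,\dots,n$ in turn. The *support* of an integral term is defined by
$$\operatorname{supp}c=\{0\},\qquad \operatorname{supp}(\mathbf x^mu)=m+\operatorname{supp}u,$$
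$$\operatorname{supp}(u\pm v)=\operatorname{supp}u\cup\operatorname{supp}v,\qquad \operatorname{supp}(u\cdot v)=\operatorname{supp}u+\operatorname{supp}v .$$

**Lemma 2.1.** *Let $u$ be weighted.*

*(a) If $f\in\Phi(u)$ and $\lambda\in\mathbb R$, then $\lambda f$, with the same domain as $f$, lies in $\Phi(u)$.*

*(b) Let $u$ be integral, and suppose that $D$ is zero-free or $u$ has no division. Then $\Phi(u)$ consists of Laurent polynomials, and its linear span has the basis $\{\mathbf x^m\mid m\in\operatorname{supp}u\}$.*

*Proof.* Both parts follow by induction. For (a), scale both operands of a sum or difference, one weighted operand of a product, and the numerator of a quotient. For (b), spans add under sums because both sets contain $0$, and they multiply under products by bilinearity. ∎

Write $u^*$ for $c/u$. For weighted terms, part (a) gives
$$u-v\sim u+v,\quad c\cdot u\sim u,\quad u/v\sim u\cdot v^*,\quad (u\cdot v)^*\sim u^*\cdot v^*,\quad u^{***}\sim u^*. \tag{1}$$
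For the last identity, note that $\lambda_1/(\lambda_2/(\lambda_3/f))$ is either a multiple of $1/f$ or $\bot$, and that $\bot\in\Phi(u^*)$. Sums and products are associative and commutative up to $\sim$. On a zero-free domain, monomials distribute over sums and move through products and quotients in the usual way.

## 3. Unavoidable repetitions

The first two proofs use the fact that, if $K$ disjoint subterms of a term are marked, then the path from the root to one of them passes at least $\log_2K$ *branching nodes*. These are the nodes that have marked subterms in both operands.

### 3.1. Unbounded classes for an arbitrary term grammar

The first obstacle is the order of factors. The determinant test in the proof is a standard tool for read-once formulas [8].

**Theorem 3.1.** *For every $D$, the classes of a complete term grammar, weighted or not, have no common finite bound on their size.*

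*Proof.* Let $w=\prod_{j=1}^K(c+x_1^{2^j}c)$ and $v\in[w]$. Treat the constants of $v$ as indeterminates $\theta$. All functions in $\Phi(v)$ are total. By induction, each subterm of $v$ computes an element of $\mathbb R(\mathbf x)[\theta]$ that is affine in each constant, and each denominator is independent of $\theta$. Indeed, a denominator that depended on a constant would be affine in it, and could be made to vanish at a point of $D$.

Let $f$ be the element computed by $v$. The subset sums of the exponents $2^j$ are distinct, so the coefficients of $f$ with respect to $x_1$ form a $2\times\dots\times2$ array of polynomials in $\theta$. This array has rank at most one for every real $\theta$, hence also over $\mathbb R(\theta)$. By Gauss's lemma,
$$f=\lambda\,\varphi_1\cdots\varphi_K,\qquad \varphi_j=p_j+q_jx_1^{2^j},$$
with $\lambda,p_j,q_j\in\mathbb R[\theta]$ and $p_j,q_j$ coprime. Each $\varphi_j$ is unique up to a real factor. Since $f$ is affine in each constant, no constant occurs in two factors. Give *colour* $j$ to the leaves whose constants occur in $\varphi_j$.

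The ratio $p_j:q_j$ is not constant, because $v\sim w$. Mark a leaf $\theta_j$ on which it depends, and write
$$\varphi_j=(p'+q'x_1^{2^j})+(p''+q''x_1^{2^j})\,\theta_j .$$
A factor of $\varphi_j$ not involving $\theta_j$ divides both brackets, and hence divides $p'q''-p''q'\neq0$. It therefore lies in $\mathbb R[\theta]$, divides $p_j$ and $q_j$, and is a real number. So $\varphi_j$ is irreducible in $\mathbb R[\mathbf x,\theta]$, and thus in $\mathbb R(\mathbf x)[\theta]$.

The path to a marked leaf never enters a denominator. The context above any node on it therefore acts as $y\mapsto\alpha y+\beta$ with $\alpha\ne0$. Consider a branching node that separates $\theta_i$ from $\theta_j$. As a polynomial in these two constants, $f$ is a product of two affine factors, and the coefficient $\gamma$ of $\theta_i\theta_j$ is nonzero. So the node is a multiplication. The determinant of the $2\times2$ coefficient matrix of $f$ then equals $\beta\gamma$. It also vanishes, so $\beta=0$.

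Fix $k$. For large $K$, some path to a marked leaf $\theta_{j_0}$ has $k+1$ branching nodes with the same state. Cutting at these nodes gives
$$v=\kappa_0[\kappa_1[\cdots\kappa_k[u]\cdots]] .$$
By the previous paragraph, each $\kappa_i$ acts as multiplication by some $\alpha_i$. Permuting $\kappa_1,\dots,\kappa_k$ preserves the state, the denominators and $f$. Every permuted term thus lies in $[w]$.

It remains to see that these terms differ. For $i\ge1$, the context $\kappa_i$ contains a marked leaf $\theta_{j_i}$. By irreducibility, $\varphi_{j_i}$ divides $\alpha_i$, so all leaves of colour $j_i$ lie in $\kappa_i$. Likewise, all leaves of colour $j_0$ lie in $u$. A permuted term determines its colouring, and the lowest common ancestor of its leaves of colours $j_i$ and $j_0$ lies in $\kappa_i$. The depths of these ancestors recover the permutation. Hence $[w]$ has at least $k!$ elements. ∎

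### 3.2. Infinite classes when variables may vanish

The second obstacle is the repetition of summands.

**Theorem 3.2.** *For $D=\mathbb R^n$, every complete weighted grammar has an infinite class.*

*Proof.* Let $a_1,b_1,\dots,a_K,b_K$ be distinct powers of $3$, and let
$$w=\sum_{j=1}^K(c+x_1^{a_j}c)\cdot(c+x_1^{b_j}c).$$
Its support is the union of the *blocks* $\{0,a_j,b_j,a_j+b_j\}$, placed on the first coordinate axis.

We claim that if $E_1+E_2\subseteq\operatorname{supp}w$ and $|E_1|,|E_2|\ge2$, then $E_1+E_2$ is a block. Two elements from each set give four sums satisfying $e_1+e_2=e_3+e_4$, with $\{e_1,e_2\}$ disjoint from $\{e_3,e_4\}$. Comparing ternary digits shows that the four sums form a block. Any two elements of $E_1+E_2$ belong to such a quadruple, and distinct blocks share only $0$. The claim follows.

Let $v\in[w]$. Its functions are total, so it has no division, and the supports of its subterms lie in $\mathbb N_0^n$. Call a weighted subterm *thin* if its support is one point. By Lemma 2.1, it is then equivalent to some $\mathbf x^mc$.

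Descend from the root of $v$, stopping at thin subterms and at products of two weighted operands that are not thin. At a sum or difference, enter both operands. At any other product, enter the weighted operand that is not thin. The subterms $v_k$ at which we stop satisfy
$$v\sim\sum_k\mathbf x^{m_k}v_k,\qquad m_k\in\mathbb N_0^n .$$
If $v_k$ is not thin, the support of $\mathbf x^{m_k}v_k$ is a block. It contains $0$, so $m_k=0$.

Every block occurs in this way. Otherwise, for some $j$, thin summands would supply both $x_1^{a_j}$ and $x_1^{b_j}$, so $x_1^{a_j}+x_1^{b_j}\in\Phi(v)$. But in a member of $\Phi(w)$, nonzero coefficients at $a_j$ and $b_j$ force a nonzero coefficient at $a_j+b_j$.

Mark one $v_k$ for each block. Since $m_k=0$, every multiplication above a marked subterm is by a term equivalent to $c$. Every branching node is a sum or a difference. For large $K$, two branching nodes on one path have the same state. Then $v=\kappa_0[\kappa[u]]$, where $\kappa[y]\sim y+r$ for a fixed division-free weighted term $r$ and all weighted $y$.

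The distinct terms $\kappa_0[\kappa^k[u]]$ all lie in $L(G)$. By Lemma 2.1, a sum of $k\ge|\operatorname{supp}r|$ copies of $r$ yields the whole span of $\Phi(r)$. So all but finitely many of these terms are equivalent. ∎

### 3.3. Undecidability for an arbitrary weighted grammar

The last proof fails on a zero-free domain, where dividing by a variable is harmless. This alone does not make the probabilities easy to compute.

A *conjunctive grammar* has rules $A\to\alpha_1\,\&\cdots\&\,\alpha_k$, meaning that $A$ derives every string derived by all the $\alpha_i$. Jeż and Okhotin [9] proved that emptiness is undecidable for conjunctive grammars over a one-letter alphabet $\{a\}$.

**Proposition 3.3.** *On a zero-free domain, it is undecidable whether a given weighted grammar with positive rule probabilities has $P([c])>0$.*

*Proof.* In a conjunctive grammar over $\{a\}$, replace $a$ by $x_1\cdot c$, the empty string by $c$, concatenation by multiplication, and $\&$ by $+$. A sumset of nonempty sets is a point exactly when its parts are points, and a union is a point exactly when its parts are the same point. By induction on derivations, a non-terminal derived $a^k$ if and only if it now derives a term with support $\{(k,0,\dots,0)\}$.

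Add a start symbol with the rules $S'\to S\mid S'/x_1$. By Lemma 2.1, $[c]$ is nonempty if and only if the original language is nonempty. ∎

## 4. A grammar with finite classes

In Sections 4.1–4.4, the domain $D$ is zero-free. We prove the following theorem.

**Theorem 4.1.** *There is a complete weighted grammar $G$ all of whose classes are finite. An algorithm lists $[w]$ for any given term $w$, and so computes $P([w])$ as a polynomial in the rule probabilities with nonnegative integer coefficients.*

For rational rule probabilities, $P([w])$ is thus a rational number that can be computed exactly. We build $G$ in three stages and then bound its classes.

### 4.1. Sums with distinct monomials

Horner's scheme lets a grammar place summands at distinct monomials. Let $C$ be the non-terminal for a summand, and for $1\le i\le n$ take the rules
$$\begin{aligned}
Y_0&\to C,\qquad Y_i\to C\mid Z_i\mid C+Z_i\quad(i<n),\\
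U_i&\to x_i\cdot Y_{i-1}\mid x_i\cdot U_i\mid x_i\cdot(Y_{i-1}+U_i),\\
V_i&\to Y_{i-1}/x_i\mid V_i/x_i\mid (Y_{i-1}+V_i)/x_i,\\
W_i&\to U_i\mid V_i\mid U_i+V_i,\\
Z_1&\to W_1,\qquad Z_i\to Z_{i-1}\mid W_i\mid Z_{i-1}+W_i\quad(i>1).
\end{aligned}$$

Regard $C$ as a terminal for a moment, and distribute the variables over the sums. Then $Y_i$ derives $\sum_{m\in E}\mathbf x^mC$ exactly once for each finite nonempty $E\subseteq\mathbb Z^i$, and derives nothing else. The symbols $U_i$, $V_i$, $W_i$ and $Z_i$ do the same for the sets whose elements satisfy $m_i>0$, $m_i<0$, $m_i\ne0$ and $m\ne0$, respectively.

This follows by induction. For example, the rules for $U_i$ split $E$ into the part with $m_i=1$ and the part with $m_i>1$. The term for $E$ has at most $\sum_{m\in E}\|m\|_1$ variable leaves.

### 4.2. Integral grammar

We now let summands be products of sums:
$$A\to C+Z_n,\qquad C\to c\mid M\cdot M,\qquad M\to A\mid M\cdot M .$$
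Every term derived from $C$ has $0$ in its support. A summand placed at $m$ therefore has $m$ in its support, so a sum cannot have more summands than monomials. The next lemma shows that this restriction loses nothing.

We use two classical results. By Hall's theorem [10], finitely many finite sets have distinct representatives if, for every $k$, any $k$ of them together contain at least $k$ elements. By Rado's theorem [11], finitely many subsets of a finite-dimensional vector space have linearly independent representatives if, for every $k$, any $k$ of them together span at least $k$ dimensions.

**Lemma 4.2.** *Let $u_1,\dots,u_k$ be integral. Either their supports have distinct representatives, or deleting some summand from $u_1+\dots+u_k$ gives an equivalent term.*

*Proof.* Suppose there are no distinct representatives. By Hall's theorem, there is a minimal index set $\Lambda$ with $|\bigcup_{j\in\Lambda}\operatorname{supp}u_j|<|\Lambda|$. Let $H$ be the span of the monomials with exponents in this union, and fix $i\in\Lambda$.

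By minimality and Lemma 2.1(b), Rado's theorem applies to the sets $\Phi(u_j)$ with $j\in\Lambda\setminus\{i\}$. It gives $|\Lambda|-1\ge\dim H$ independent elements of $H$, which form a basis. By Lemma 2.1(a), each can be scaled freely, so these summands together yield all of $H$. Since $\Phi(u_i)\subseteq H$, adding $u_i$ changes nothing. ∎

**Lemma 4.3.** *For every integral $u$ and every $m\in\operatorname{supp}u$, there is a term $t$ derived from $A$ or $C$ with $u\sim\mathbf x^mt$.*

*Proof.* Equivalent integral terms have the same support. We may therefore assume that $u$ is *minimal*, meaning that no equivalent integral term has fewer constants. Ignoring outer multiplications and divisions by variables, $u$ is a constant, a product, or a sum (differences count as sums). We prove by induction on the number of constants that $t$ can be derived from $A$ in the last case, and from $C$ in the other two. For a constant, take $t=c$.

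If $u$ is a product, flatten it to $u_1\cdots u_k$, where $k\ge2$ and no $u_j$ is a product. This preserves the number of constants, so each $u_j$ is minimal. No $u_j$ is a constant, since $c\cdot v\sim v$ would remove it. Write $m=\sum m_j$ with $m_j\in\operatorname{supp}u_j$. By induction, $u_j\sim\mathbf x^{m_j}t_j$ with $t_j$ derived from $A$. Take $t=t_1\cdots t_k$.

If $u$ is a sum, flatten it to $u_1+\dots+u_k$, where $k\ge2$ and each $u_j$ is minimal and not a sum. Lemma 4.2 gives distinct $m_j\in\operatorname{supp}u_j$. If $m$ is not among them, use it to replace the representative of a support that contains it. After reordering, $m_1=m$. By induction, $u_j\sim\mathbf x^{m_j}t_j$ with $t_j$ derived from $C$. Hence
$$u\sim\mathbf x^m\Big(t_1+\sum_{j>1}\mathbf x^{m_j-m}t_j\Big),$$
and the Horner form of the bracket is derived from $A$. ∎

**Example 2.** Let $n=1$ and $u=(c+x\cdot c)\cdot(c+x\cdot c)$, with support $\{0,1,2\}$. The representatives $0$ and $1$ turn $u+u$ into
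$$(c+x\cdot c)\cdot(c+x\cdot c)+x\cdot\big((c+c/x)\cdot(c+x\cdot c)\big).$$
A third copy of $u$ can be placed at $2$, but there is no place for a fourth.

### 4.3. Four-operator grammar

We complete $G$ with the following rules, where $S$ is the start symbol:
$$\begin{aligned}
S&\to\mathbf x^mX\mid c^*\cdot\mathbf x^mX, & X&\to A\mid B\mid C\mid Q,\\
B&\to C+R\mid A+R\mid Q+R, & R&\to\mathbf x^mQ\mid\mathbf x^mQ+R,\\
Q&\to I\mid I\cdot F\mid B\cdot F, & F&\to A\mid B\mid I\mid F\cdot F,\\
I&\to A^*\mid B^*\mid A^{**}\mid B^{**}.
\end{aligned}$$
Here $m$ ranges over $\mathbb Z^n$. Finitely many auxiliary non-terminals implement this by applying, for each $i$ in turn, only multiplications or only divisions by $x_i$. Double stars are needed because $c/(c/u)$ is undefined at the zeros of $u$. There are no null rules and no cycles of unit rules, so each string has finitely many parse trees.

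**Lemma 4.4.** *The grammar $G$ is complete.*

*Proof.* Write $u\equiv v$ if $\Phi(u)\setminus\{\bot\}=\Phi(v)\setminus\{\bot\}$. Any operation on $\bot$ returns $\bot$, so $\equiv$ is compatible with the operators. It satisfies (1), and also $c^*\equiv c$. Call a weighted term $u$ *normal* if $u\equiv\mathbf x^mt$ for some $m$ and some $t$ derived from $X$. Normal terms have two descriptions.

First, up to $\equiv$, they are the monomial multiples of products of terms derived from $A$, $B$ or $I$, where the empty product is $c$. Indeed, $C$ derives the empty product and the products of two or more $A$-factors. A single factor is derived from $A$, $B$ or $Q$. Every other product is derived from $Q$ after reordering. By (1), normal terms are therefore closed under monomial multiples, products, stars and quotients.

Second, up to $\equiv$, they are the nonempty sums of integral terms and terms $\mathbf x^mq$ with $q$ derived from $Q$. The rules show that every normal term is such a sum. Conversely, merge the integral summands, if there are any, into one. Rewrite it by Lemma 4.3 and put it first. If only one summand remains, we are done. Otherwise, factoring out the monomial of the first summand leaves a term derived from $B$. So normal terms are also closed under sums and differences.

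Hence every weighted $u$ is normal, say $u\equiv\mathbf x^mt$. If $u$ is not integral, one of its denominators can be scaled to zero. Then $\bot\in\Phi(u)$, and so $u\sim c^*\cdot\mathbf x^mt$. If $u$ is integral, Lemma 4.3 applies directly. ∎

### 4.4. Exact probability

We bound the size of a string in $[w]$ through two quantities. The first measures degrees, and the second counts points where a function is undefined.

For a finite nonempty $E\subseteq\mathbb Z^n$, its *box* is the smallest axis-parallel box containing it. Its *width* is the sum of the side lengths of that box. For a nonzero Laurent polynomial, we apply these notions to its set of exponents. Boxes and widths add under sumsets and under products of polynomials.

Assign to each weighted term a pair of sets $(\operatorname{num},\operatorname{den})$. For $c$, both sets are $\{0\}$. Multiplication by $\mathbf x^m$ shifts the first set by $m$. If $u$ and $v$ have the pairs $(N_1,D_1)$ and $(N_2,D_2)$, then the remaining pairs are as follows.

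| Term | num | den |
|---|---|---|
| $u\cdot v$ | $N_1+N_2$ | $D_1+D_2$ |
| $u/v$ | $N_1+D_2$ | $D_1+N_2$ |
| $u\pm v$ | $(N_1+D_2)\cup(N_2+D_1)$ | $D_1+D_2$ |

Let $\nu(u)$ and $\delta(u)$ be the widths of $\operatorname{num}u$ and $\operatorname{den}u$, and put $h=\nu+\delta$.

**Lemma 4.5.** *For every weighted $u$, there are coprime nonzero Laurent polynomials $p,q$ with $p/q\in\Psi(u)$ whose boxes are those of $\operatorname{num}u$ and $\operatorname{den}u$. Consequently, $u\approx w$ implies $h(u)\le2n|w|$.*

*Proof.* We show by induction that $p$ and $q$ can also be made coprime to any given nonzero Laurent polynomial $g$. For $c$, take $1/1$. Monomials are units, so multiplying by them causes no difficulty.

For an operator with two weighted operands, choose $p_1/q_1$ for the first operand and $g$. Then choose $p_2/q_2$ for the second operand and $gp_1q_1$. The five polynomials $p_1,q_1,p_2,q_2,g$ are pairwise coprime, which settles products and quotients.

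For a sum or difference, Lemma 2.1(a) allows $p=p_1q_2+\lambda p_2q_1$ and $q=q_1q_2$ for any real $\lambda$. These are coprime when $\lambda\ne0$. Each prime factor of $g$ divides $p$ for at most one $\lambda$, and only finitely many $\lambda$ cancel a monomial. Any other $\lambda$ will do.

Finally, every member of $\Psi(w)$ is a quotient of two polynomials of degree at most $|w|$. If this quotient equals $p/q$, then $p$ divides its numerator and $q$ its denominator. So both have width at most $n|w|$. ∎

From now on, a *sum* is a term derived from $A$ or $B$. Distributing monomials, we write it as $\sum_{j=1}^k\mathbf x^{m_j}t_j$, where $k\ge2$ and the *summands* $t_j$ are derived from $C$ or $Q$. In the rule $B\to A+R$, the summands of $A$ count as summands of $B$. Some $m_j$ is $0$, and the $C$-summands have distinct $m_j$. For a term $t$ with a given parse tree, let $\iota(t)$ be the number of nodes labelled $I$.

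**Lemma 4.6.** *If $t$ is derived from $X$ and $\mathbf x^mt\equiv w$, then $\iota(t)\le|w|^2$.*

*Proof.* Choose $a\in D$ with distinct coordinates, and a short open segment $\Gamma\subseteq D$ of the line $x_i=a_i+s$. No two distinct monomials are proportional on $\Gamma$, as their orders at the points $s=-a_i$ show.

Call a partial function *good* if it is defined at all but finitely many points of $\Gamma$ and agrees there with a nonzero rational function of $s$. Its *gaps* are the points of $\Gamma$ where it is undefined. Its zeros and poles are those of the rational function that lie in $\Gamma$.

A good member of $\Phi(w)$ has at most $|w|^2$ gaps. Indeed, at each gap some denominator is defined and vanishes. There are fewer than $|w|$ denominators, and each is a nonzero rational function of $s$ of degree at most $|w|$. It therefore suffices to prove the following claim.

*Let $t\ne c$ be derived from $X$ or $F$, and let $\Omega\subseteq\Gamma$ be finite. Some good $f\in\Phi(t)$ has at least $\iota(t)$ gaps outside $\Omega$, and has a zero or pole outside $\Omega$. If $t$ is a sum, $f$ can be chosen to be defined and zero at a point outside $\Omega$.*

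We use induction on $t$. For a product, choose $f_1$ for the first factor. Add its zeros, poles and gaps to $\Omega$, and choose $f_2$ for the second factor. The counted gaps are distinct, and the new zero or pole of $f_2$ survives in $f_1f_2$.

For a starred or doubly starred sum, choose $f$ for the sum, defined and zero at some $z\notin\Omega$. Both $1/f$ and $1/(1/f)$ have an additional gap at $z$, which is also a pole or a zero.

For a sum, order the summands so that $t_k\ne c$, unless all of them equal $c$. Choose $f_1,\dots,f_k$ in turn, enlarging $\Omega$ as for products and taking $f_j=1$ when $t_j=c$. The functions $g_1=\mathbf x^{m_1}f_1$ and $g_k=\mathbf x^{m_k}f_k$ are not proportional on $\Gamma$. Either $g_k$ has a zero or pole where $g_1$ has none, or they are distinct monomials.

Pick $z\in\Gamma\setminus\Omega$ where all $f_j$ are defined and nonzero, and choose $\lambda$ with $g_1(z)+\lambda g_k(z)=0$. Scale the last summand by $\lambda$ and the middle ones by $0$. The resulting sum is good, keeps all the gaps, and vanishes at $z$. ∎

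*Proof of Theorem 4.1.* The grammar $G$ is weighted, and it is complete by Lemma 4.4. Let $\ell=|w|$ and $v\in[w]$. Then $v$ is $\mathbf x^mt$ or $c^*\cdot\mathbf x^mt$, with $t$ derived from $X$. Put $\mu=h+\iota$. Lemmas 4.5 and 4.6 give
$$\mu(t)\le 2n\ell+\ell^2 .$$

Every sum has a summand placed at $0$. By induction, $0$ lies in both num and den of every term derived from $X$ or $F$. Apply Lemma 4.5 to $\mathbf x^mt$. The box of $p$ contains $m$, and the box of $q$ contains $0$. The least exponents of $x_i$ in $p$ and $q$ differ by at most $\ell$, since $p/q\in\Psi(w)$. Hence every coordinate of $m$ has absolute value at most $\ell+h(t)$.

It remains to bound $|t|$. For a sum $s=\sum_j\mathbf x^{m_j}t_j$, we have
$$\operatorname{num}s=\bigcup_j\Big(m_j+\operatorname{num}t_j+\sum_{i\ne j}\operatorname{den}t_i\Big),\qquad \operatorname{den}s=\sum_j\operatorname{den}t_j. \tag{2}$$
Thus $h(t_j)\le h(s)$ and $\mu(t_j)\le\mu(s)$. The set $\operatorname{num}s$ contains $0$ and every $m_j$. So $\|m_j\|_1\le h(s)$, and there are at most $(h(s)+1)^n$ summands derived from $C$. Every term derived from $B$ or $Q$ has $\iota\ge1$, so at most $\iota(s)$ summands are derived from $Q$.

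Every sum has $\mu\ge1$, since $h\ge1$ for $A$ and $\iota\ge1$ for $B$. The quantity $\mu$ is additive over products, and an $I$-rule raises it by one. A summand of $s$ therefore has at most $\mu(s)$ factors.

A summand other than $c$ either is derived from $I$ or has at least two factors. In both cases, the sums occurring as its factors, starred or not, have smaller $\mu$ than $s$. So sums in $t$ are nested to depth at most $\mu(t)$, and each contributes at most $(\mu(t)+2)^{O(n)}$ leaves and inner sums. It follows that
$$|v|\le(\ell+2)^{O(\ell^2)},$$
with a computable constant depending only on $n$.

The algorithm lists all strings of $L(G)$ up to this size. The relation $v\sim w$ is a first-order statement over the reals: for all constants of either term, there are constants of the other giving the same domain and values on $D$. It is decidable by Tarski's theorem [12]. Adding the probabilities of the finitely many parse trees of the equivalent strings gives $P([w])$. ∎

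### 4.5. A note on cancelling common factors

Lemma 4.6 relies on gaps, which disappear when common factors are cancelled. Under $\approx$, arbitrarily long continued fractions can indeed be equivalent. It turns out that forbidding one pattern restores finiteness.

**Theorem 4.7.** *Theorem 4.1 holds on every domain when classes and completeness are defined by $\approx$.*

*Proof.* Since $\approx$ does not depend on the domain, we may use the results above. We have $u^{**}\approx u$ and $c^*\approx c$. The proof of Lemma 4.4 therefore works for $\approx$ without the double-star rules and the second rule for $S$. Remove these rules.

For weighted $u$, put $J(u)=c+c/u$. Let $\mathcal M(u)$ consist of the real numbers and all images of nonconstant $f\in\Psi(u)$ under real Möbius transformations. Then $\Psi(J^k(u))\subseteq\mathcal M(u)$ for all $k$, and $\mathcal M(J(u))=\mathcal M(u)$.

For nonconstant $f\in\Psi(u)$, the set $\Psi(J^2(u))$ contains $f+d$ for every real $d$. It also contains $1/(f+1)=1-1/(1+1/f)$. So $\Psi(J^3(u))$ contains all $a+b/(f+d)$ and all $a+b(f+1)$, as well as the real numbers. It thus equals $\mathcal M(u)$, and $J^4(u)\approx J^3(u)$.

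Delete from the language all terms with a subterm $J^4(u)$, where $u$ is weighted. The remaining language is regular, and we take an unambiguous term grammar for it. Completeness is preserved. Indeed, a subterm of the form $J(u)$ can only arise from the rule $B\to C+R$, so we may repeatedly replace $J^4(u)$ by the shorter $J^3(u)$.

We now bound the size using $h$ alone. By (2) and simultaneous induction, all sums have $\nu\ge1$, and all terms derived from $B$, $Q$ or $I$ have $\delta\ge1$. So $h$ bounds the number of $Q$-summands and the number of factors in a summand. The bounds on exponents and on $C$-summands are unchanged. Only the nesting depth remains.

Let $s_0,s_1,\dots$ be successively nested sums, and write $\nu_j=\nu(s_j)$ and $\delta_j=\delta(s_j)$. The values $h(s_j)$ do not increase. Suppose that $h(s_j)=h(s_{j+1})$. The summand containing $s_{j+1}$ then has no other factor, so up to order $s_j=r_j+\mathbf x^{m_j}s_{j+1}^*$, where $r_j$ collects the other summands. Hence
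$$\delta_j=\delta(r_j)+\nu_{j+1},\qquad \nu_j\ge\delta(r_j)+\delta_{j+1},\qquad \nu_j\ge\nu(r_j)+\nu_{j+1}.$$
Equality of $h$ forces
$$\delta(r_j)=0,\qquad \delta_j=\nu_{j+1},\qquad \nu_j=\delta_{j+1},\qquad \nu_j\ge\nu(r_j)+\delta_j. \tag{3}$$
In particular, $r_j$ has no $Q$-summand, so it is derived from $A$ or $C$.

Suppose that also $h(s_{j+1})=h(s_{j+2})$. Then (3) for $j+1$ gives $\delta_j=\nu_{j+1}\ge\delta_{j+1}=\nu_j$. So $\nu(r_j)=0$, which means $r_j=c$. Moreover, $\operatorname{den}s_{j+1}=\operatorname{num}s_{j+2}\subseteq\operatorname{num}s_{j+1}$, and therefore
$$\operatorname{num}s_j\supseteq\operatorname{num}s_{j+2}\cup(m_j+\operatorname{num}s_{j+2}).$$
The right side has width $\nu_{j+2}+\|m_j\|_1$, while $\nu_j=\delta_{j+1}=\nu_{j+2}$. Thus $m_j=0$ and $s_j=J(s_{j+1})$.

Six successive sums with equal $h$ would therefore contain the forbidden pattern, so the depth is at most $5h(t)$. Finally, $\approx$ is also a first-order relation: restrict to constants for which a term is defined somewhere, and compare values where both terms are defined. The same algorithm applies. ∎

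## 5. Conclusion

We asked how often a grammar must repeat an expression. For weighted expressions, the number of repetitions cannot be bounded under the equivalence of [1]. A weighted grammar can keep it finite when the variables are nonzero or cancellation is allowed, but not for partial functions on all of $\mathbb R^n$. In the finite cases, we obtain a four-operator grammar of unrestricted depth with exactly computable expression probabilities.

Two questions remain open. The first is whether finite classes are also possible for unweighted expressions. These have repetitions of an arithmetic kind that matching does not remove, since $c\cdot f+c\cdot g\approx c\cdot f+c\cdot(g+kf)$ for constant-free $f,g$ and every integer $k$. The second concerns efficiency. Our algorithm establishes computability but is not practical, and we do not know whether some complete grammar keeps the strings of $[w]$ polynomial in $|w|$.
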